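\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The sweep complexity of training support vector machines with subquadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support vector machine (SVM) solver that cannot store the kernel matrix must recompute it. We ask how often. Consider problems with $n$ examples, $p$ unbounded support vectors and condition number at most $\kappa\ge64$, to be solved to accuracy $\eps\le\kappa^{-4}$. We prove that every randomized algorithm that sweeps over the rows in a fixed order with $S$ bits of memory needs $\Omega(\sqrt\kappa\ln(1/\eps))$ sweeps in the worst case, provided that $S+p\ln(1/\eps)\le cp^2/(\kappa^{3/2}\ln^2(1/\eps))$ for an absolute constant $c>0$. Its computations are unrestricted. For $\eps\le1/n$, the accelerated proximal gradient method attains the bound with $O(n\ln(1/\eps))$ bits, so further memory in this range saves only a constant factor. The hard problems have feature dimension proportional to $n$. The bound extends to adaptive access to fixed blocks of rows, with a threshold depending on the number of blocks, and to the radial basis function kernel accessed through its values. For the linear kernel, $\Omega(\sqrt\kappa)$ sweeps over the feature vectors remain necessary after one random shuffle, if $n$ and $\kappa$ are large, $S\le n^{2-a}$ and $\kappa\le n^{a/300}$ for a fixed $a\in(0,1)$.
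\end{abstract}

\noindent\textbf{Keywords}: support vector machines, kernel cache, memory lower bounds, communication complexity

\section{Introduction}

The support vector machine (SVM) \cite{CV} classifies data by a hyperplane of large margin. For feature vectors $\phi_1,\dots,\phi_n$ with labels $y_i\in\{\pm1\}$, the C-support vector classification (C-SVC) model is trained by solving
\begin{equation}\label{svm}
\min_{x\in\R^n}\Big\{f(x):=\tfrac12x^TQx-e^Tx\ \Big|\ y^Tx=0,\ \ 0\le x_i\le C\Big\},
\end{equation}
where $Q_{ij}=y_iy_j\langle\phi_i,\phi_j\rangle$ and $e$ is the vector of ones. A solution $x^*$ gives the weight vector $w^*=\sum_ix_i^*y_i\phi_i$. The examples with $0<x_i^*<C$ are the unbounded support vectors, and we denote their number by $p$.

For large $n$ the matrix $Q$ does not fit in memory, and solvers deal with this in different ways. Decomposition methods work on a few rows \cite{Platt} or on one block of the data \cite{Yu} at a time. The accelerated proximal gradient (APG) method \cite{Nesterov,Ito} keeps a few vectors and sweeps over $Q$ once per iteration, but its iteration count grows like the square root of the condition number $\kappa$. Niu, Wang, Tang, Wang and Song \cite{Niu} aim at small memory and fast convergence together. Their semismooth Newton based augmented Lagrangian method reduces each Newton system to one whose order is about $p$ near the solution. This system must still be either stored or swept over repeatedly by the conjugate gradient method. It is natural to ask whether some other use of memory, such as a cache, a sketch or a compressed preconditioner, can avoid both costs.

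The lower bounds known to us do not answer this question. Those for matrix-vector products \cite{Nesterov,BHSW} do not apply to an algorithm that sees the entries of $Q$. Bounds on the number of distinct kernel evaluations \cite{CMS} cannot exceed one sweep. Arjevani and Shamir \cite{AS} proved that distributed quadratic minimization needs $\Omega(\sqrt\kappa\ln(1/\eps))$ rounds, assuming that the iterates lie in certain linear spans. Without that assumption they treated one round. Dagan, Kur and Shamir \cite{DKS} proved quadratic memory bounds for linear prediction in one pass. Sharan, Sidford and Valiant \cite{SSV} showed that subquadratic memory costs a factor $\ln\ln(1/\eps)$ in the number of fresh samples for regression. Other results concern nonsmooth functions given by an oracle \cite{MSSV}, exact linear algebra with no control of the conditioning \cite{VWW}, linear programs in low dimension \cite{AKZ}, and graph problems \cite{ACK}.

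In this paper, we show that one of the two costs must be paid in the worst case. Let $S$ be the memory in bits.
\begin{itemize}
\item[(I)] Let $\kappa\ge64$, $\eps\le\kappa^{-4}$ and $S+p\ln(1/\eps)\le cp^2/(\kappa^{3/2}\ln^2(1/\eps))$. Then every algorithm needs $\Omega(\sqrt\kappa\ln(1/\eps))$ sweeps in a fixed order. If the rows form $k$ fixed blocks that may be loaded adaptively, it needs $k$ times as many loads, under the same condition with $p/k$ in place of $p$ (Theorem \ref{main}). For $\eps\le1/n$, the APG method matches both bounds with $O(n\ln(1/\eps))$ bits (Theorem \ref{upper}).
\item[(II)] The lower bound holds for the radial basis function (RBF) kernel when only kernel values are read, $C=8n\kappa$, the error is measured relative to $C$, and $\kappa$ is measured on the hyperplane $y^Tx=0$ (Theorem \ref{rbf}).
\item[(III)] For the linear kernel, $\Omega(\sqrt\kappa)$ sweeps over the feature vectors are needed even after one random shuffle, if $n$ and $\kappa$ are large, $S\le n^{2-a}$ and $\kappa\le n^{a/300}$ for a fixed $a\in(0,1)$ (Theorem \ref{shuffle}).
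\end{itemize}
The hard problems have feature dimension proportional to $n$. Our model does not charge for single rows chosen adaptively, so we do not bound the number of epochs of sequential minimal optimization \cite{Platt}.

The chain structure of the hard problems is that of \cite{Nesterov,AS}. The plan of disclosing one link of a chain per message comes from pointer chasing \cite{NW}. Our links are random orthogonal matrices, so a pointer is a vector and can be partly known. The new ingredient is a spectral measure of the known part, which we show grows only additively along the chain.

Section \ref{pre} gives the model and the probabilistic tools. Section \ref{low} proves (I), Section \ref{ext} proves (II) and (III), and Section \ref{con} concludes.

\textbf{Notations:} The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric matrix $X$, we obtain $X_+$ by setting its negative eigenvalues to zero. A Haar matrix is uniformly distributed on the orthogonal group. We write $\hat h=h/\|h\|$, with $\hat0=0$. For Haar matrices of order $m$ we put $\lambda=8/m$.

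\section{Preliminaries}\label{pre}

Let $\mathcal C(n,p,\kappa)$ be the class of problems \eqref{svm} with $\phi_i\in\R^{2n}$, $C=2$, $(4/\kappa)I\preceq Q\preceq4I$, and exactly $p$ unbounded support vectors. Divide the examples into $k$ consecutive blocks of equal size.

\begin{definition}
An algorithm with memory $S$ has a state of $S$ bits. In one \emph{load}, it selects a block according to its state and sees the exact labels, feature vectors and rows of $Q$ of that block. It then replaces its state by any measurable function of the state and of what it has seen. Random bits and the step number are free, and the output is a function of the final state. The algorithm is \emph{$\eps$-accurate} on a class if, for every problem in the class, its output is within distance $\eps$ of $x^*$ with probability at least $2/3$. We also allow algorithms whose target is $w^*$.
\end{definition}

Cached entries count towards $S$, but work space used during a load does not. A \emph{sweep} reads the examples once in order, and can be simulated by two loads with $k=2$. One sweep suffices to multiply a vector by $Q$ or by a submatrix of $Q$.

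We start with a standard estimate, proved here with explicit constants.

\begin{proposition}\label{mgf}
Let $O$ be a Haar matrix of order $m$. For every $H\in\R^{m\times m}$ and every orthogonal projection $\mathcal P$ of rank $r$ on $\R^{m\times m}$,
\[
\E\exp\langle H,O\rangle\le\exp(2\|H\|_F^2/m),\qquad
\E\exp\big(\tfrac m{16}\|\mathcal PO\|_F^2\big)\le2^{r/2}.
\]
\end{proposition}

\begin{proof}
By invariance we may take $H=\operatorname{diag}(h_1,\dots,h_m)$. Let $\theta$ be uniform on the unit sphere of a $d$-dimensional subspace. Comparing even moments with those of a Gaussian gives $\E\exp\langle v,\theta\rangle\le\exp(\|v\|^2/(2d))$. Expose, one at a time, the columns of $O$ in a set $J$ of size at most $\lceil m/2\rceil$. Each is conditionally uniform on such a sphere with $d\ge m/2$. Hence
\[
\E\exp\Big(2\sum_{i\in J}h_iO_{ii}\Big)\le\exp\Big(\frac4m\sum_{i\in J}h_i^2\Big).
\]
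The Cauchy--Schwarz inequality over two such sets gives the first claim. For the second, let $G$ be an independent standard Gaussian matrix. Then
\[
\E\exp\big(\tfrac m{16}\|\mathcal PO\|_F^2\big)=\E\exp\big(\sqrt{m/8}\,\langle\mathcal PG,O\rangle\big)\le\E\exp\big(\tfrac14\|\mathcal PG\|_F^2\big)=2^{r/2}.\qedhere
\]
\end{proof}

For a random unit vector with second moment matrix $\Sigma$, we measure its known part by $\tr(\Sigma-\lambda I)_+$. This is zero for a uniform vector and nearly one for a fixed vector. Note that
\begin{equation}\label{dual}
\tr(\Lambda\Sigma)\le\lambda\tr\Lambda+\tr(\Sigma-\lambda I)_+\qquad\text{whenever }0\preceq\Lambda\preceq I.
\end{equation}
The next proposition is our main tool. The bound $\Lambda\preceq I$, with constant exactly one, is what prevents the known part from growing geometrically.

\begin{proposition}\label{key}
Let $O$ be a Haar matrix of order $m$ conditioned on an event of probability $\pi>0$. There is a matrix $\Lambda$ with $0\preceq\Lambda\preceq I$ and $\tr\Lambda\le(16/m)\ln(1/\pi)$ such that
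\[
\tr\big(\E[Ovv^TO^T]-\lambda\|v\|^2I\big)_+\le v^T\Lambda v\qquad\text{for all }v\in\R^m.
\]
\end{proposition}

\begin{proof}
Diagonalize the second moment of $O$, regarded as a vector of length $m^2$, as in the Choi--Kraus representation \cite{Choi}. This gives an orthonormal basis $\{H_i\}$ of $\R^{m\times m}$ such that $\E\langle H_i,O\rangle\langle H_j,O\rangle$ equals some $\mu_i\ge0$ for $i=j$ and vanishes otherwise. Therefore
\[
\E[Ovv^TO^T]=\sum_i\mu_iH_ivv^TH_i^T,\qquad \sum_i\mu_iH_i^TH_i=\E[O^TO]=I.
\]
Also $\sum_iH_ivv^TH_i^T=\|v\|^2I$, since this sum is the same for all orthonormal bases and can be computed with matrix units. Define
\[
\Lambda=\sum_i(\mu_i-\lambda)_+H_i^TH_i.
\]
Then $0\preceq\Lambda\preceq I$, and
\[
\E[Ovv^TO^T]-\lambda\|v\|^2I\preceq\sum_i(\mu_i-\lambda)_+H_ivv^TH_i^T.
\]
The right side is positive semidefinite with trace $v^T\Lambda v$. This proves the displayed claim.

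Let $\mathcal P$ project onto the span of the $r$ matrices $H_i$ with $\mu_i>\lambda$. Jensen's inequality under the conditioned law and Proposition \ref{mgf} give
\[
\exp\Big(\frac m{16}\sum_{\mu_i>\lambda}\mu_i\Big)\le\frac{2^{r/2}}\pi.
\]
Since $(8\ln2)/m\le\lambda$, we obtain $\tr\Lambda=\sum_{\mu_i>\lambda}\mu_i-r\lambda\le(16/m)\ln(1/\pi)$.
\end{proof}

We apply this to protocols in which players broadcast messages in a fixed order. Each message depends on the speaker's input and on the earlier messages.

\begin{proposition}\label{rect}
Let the players hold independent Haar matrices of order $m$ and follow a deterministic protocol with at most $2^M$ possible transcripts. Given the first $s$ messages, the matrix of player $j$ is a Haar matrix conditioned on a set that changes only when $j$ speaks. The matrix $\Lambda_j$ assigned to this set by Proposition \ref{key} is zero until $j$ first speaks, and $\E\tr\Lambda_j\le(16\ln2)M/m$.
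\end{proposition}

\begin{proof}
By induction on $s$, the inputs consistent with the messages form a product $\prod_j\mathcal A_j$, and a message restricts only the speaker's factor. The probability of $\mathcal A_j$ is at least that of the product. Hence $\E\ln(1/\Pr(\mathcal A_j))$ is at most the entropy of the messages, which is at most $M\ln2$.
\end{proof}

The last proposition says that the solution of our linear systems always reveals part of the right-hand side.

\begin{proposition}\label{angle}
If $W$ is orthogonal, $0<\beta<1$ and $r=(I-\beta W)h$, then $\langle\hat h,r\rangle\ge\sqrt{1-\beta^2}\,\|r\|$.
\end{proposition}

\begin{proof}
The case $h=0$ is trivial. Otherwise, $\|h-r\|=\beta\|h\|$ gives
\[
2\langle h,r\rangle=(1-\beta^2)\|h\|^2+\|r\|^2\ge2\sqrt{1-\beta^2}\,\|h\|\|r\|.\qedhere
\]
\end{proof}

\section{The lower bound for the SVM problems}\label{low}

We first treat a linear system shared by two players, and then embed it in \eqref{svm}.

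\subsection{The lower bound for a two-player linear system}

\begin{theorem}\label{comm}
Let Alice and Bob hold independent Haar matrices $A$ and $B$ of order $m$. Fix a unit vector $v_0$, a number $\beta\in(0,1)$ and an integer $T\ge0$, and put
\[
u=(I-\beta BA)^{-1}v_0,\qquad \delta=(1-\beta)^2\beta^{T+1}/100.
\]
In each of $T$ rounds, Alice sends $S$ bits and then Bob sends $S$ bits. Shared randomness is allowed. For any output $\tilde u$ determined by the transcript and this randomness,
\[
\Pr(\|\tilde u-u\|\le\delta)\le0.06+\frac{400(2T+1)^2\big(S+m\log_2(3/\delta)\big)}{(1-\beta)m^2}.
\]
\end{theorem}

\begin{proof}
Fix the randomness. Write $O_j=A$ for odd $j$ and $O_j=B$ for even $j$. Take a $\delta$-net of the unit sphere with at most $(3/\delta)^m$ points. To message $j$ we append the net point $v_j$ nearest to $O_jv_{j-1}$. We also add a last message from Alice, consisting of $v_{2T+1}$. The extended protocol has at most $2^M$ transcripts, where
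\[
M=(2T+1)\big(S+m\log_2(3/\delta)\big).
\]
Let $\mathcal F_j$ denote its first $j$ messages, and define
\[
\Sigma_j=\E\big[O_{j+1}v_jv_j^TO_{j+1}^T\mid\mathcal F_j\big],\qquad\rho_j=\E\tr(\Sigma_j-\lambda I)_+.
\]
Since $\Sigma_0=I/m$, we have $\rho_0=0$.

First, we bound the growth of $\rho_j$. Let $\Lambda$ be the matrix of Proposition \ref{rect} for the holder of $O_{j+1}$ after message $j$. That player did not send message $j$, so $\Lambda$ is determined by $\mathcal F_{j-1}$. By Proposition \ref{key},
\[
\tr(\Sigma_j-\lambda I)_+\le v_j^T\Lambda v_j\le(O_jv_{j-1})^T\Lambda(O_jv_{j-1})+2\delta.
\]
Given $\mathcal F_{j-1}$, the right side has mean $\tr(\Lambda\Sigma_{j-1})+2\delta$. Hence \eqref{dual} and Proposition \ref{rect} give
\begin{equation}\label{rec}
\rho_j\le\rho_{j-1}+\lambda\,\E\tr\Lambda+2\delta\le\rho_{j-1}+89M/m^2+2\delta.
\end{equation}

Next, we show that an accurate output predicts part of $\omega=Bv_{2T+1}$. Put $W=BA$, $\tau=\sqrt{1-\beta^2}$ and
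\[
h=\beta^{-T-1}\Big(\tilde u-\sum_{t=0}^T\beta^tv_{2t}\Big),\qquad r=(I-\beta W)h.
\]
The vector $h$ is determined by $\mathcal F_{2T+1}$, and
\[
\beta^{T+1}(r-\omega)=(I-\beta W)(\tilde u-u)-\sum_{t=1}^T\beta^t(v_{2t}-Wv_{2t-2})+\beta^{T+1}(Wv_{2T}-\omega).
\]
Here $\|v_{2t}-Wv_{2t-2}\|\le2\delta$ and $\|Wv_{2T}-\omega\|\le\delta$. If $\|\tilde u-u\|\le\delta$, it follows that
\[
\|r-\omega\|\le\frac{2\delta}{(1-\beta)\beta^{T+1}}\le\frac\tau4.
\]
Proposition \ref{angle} then yields $\langle\hat h,\omega\rangle\ge\tau(1-\tau/4)-\tau/4\ge\tau/2$.

On the other hand, \eqref{dual} gives $\E\langle\hat h,\omega\rangle^2=\E\,\hat h^T\Sigma_{2T+1}\hat h\le\lambda+\rho_{2T+1}$. By Markov's inequality, \eqref{rec} and $\tau^2\ge1-\beta$,
\[
\Pr(\|\tilde u-u\|\le\delta)\le\frac4{1-\beta}\Big(\frac8m+\frac{89(2T+1)M}{m^2}+2(2T+1)\delta\Big).
\]
The last term contributes at most $0.16(T+1)(1-\beta)\beta^{T+1}\le0.16\exp(-1)<0.06$. Since $M\ge m$, the other two contribute at most $400(2T+1)M/((1-\beta)m^2)$.
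\end{proof}

\subsection{The construction of the hard C-SVC problems}\label{gadget}

Let $\kappa\ge64$ and $\gamma=1-4/\sqrt\kappa$, so that $\gamma\ge1/2$. Take $q=4(m+1)$ examples in four groups of size $m+1$, where $m\ge1$. Groups 1 and 2 have label $+1$, and groups 3 and 4 have label $-1$. Choose $V\in\R^{(m+1)\times m}$ with $V^TV=I$ and $V^Te=0$, and let $Z=\operatorname{diag}(V,V,V,V)$. On $(\R^m)^4$ define
\[
U(z_1,z_2,z_3,z_4)=(z_4,Az_1,z_2,Bz_3),\qquad b=(v_0,0,0,0).
\]
With $\bar e=e/\sqrt q$ and $\eta=(1-\gamma)/(2\sqrt q)$, set
\[
L=I-\gamma ZUZ^T-\eta Zb\bar e^T,\qquad Q=L^TL.
\]
The matrix $U$ is orthogonal and $U^Tb=(0,0,0,v_0)$. Expanding $L^TL$ therefore gives
\begin{align}
Q&=P+\gamma Z(I-U)^T(I-U)Z^T,\label{split}\\
P&=(I-ZZ^T)+(1-\gamma)^2ZZ^T-\eta(g\bar e^T+\bar eg^T)+\eta^2\bar e\bar e^T,\notag
\end{align}
where $g=Z(v_0,0,0,-\gamma v_0)$. Thus $P$ does not depend on $A$ or $B$.

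To bound $P$ from below, put $s_1=\|(I-ZZ^T)x\|$ and $s_2=(1-\gamma)\|Z^Tx\|$. Since $\|g\|\le\sqrt2$ and $q\ge8$,
\[
x^TPx\ge s_1^2+s_2^2-\tfrac12s_1s_2\ge\tfrac34(s_1^2+s_2^2)\ge(4/\kappa)\|x\|^2.
\]
We take $y_i\phi_i$ to be the $i$th column of
\[
\Phi=\begin{pmatrix}P^{1/2}\\ \sqrt\gamma\,(I-U)Z^T\end{pmatrix},\qquad\text{so that }\Phi^T\Phi=Q.
\]

\begin{proposition}\label{embed}
With $C=2$, this problem has the following properties.
\begin{itemize}
\item[(a)] $(4/\kappa)I\preceq Q\preceq4I$.
\item[(b)] The rows of $Q$ and the feature vectors of the positive examples depend only on $A$. Those of the negative examples depend only on $B$. The diagonal of $Q$ depends on neither.
\item[(c)] The solution satisfies $Qx^*=e$ and $1/2\le x_i^*\le3/2$ for all $i$.
\item[(d)] From a vector within $\eps$ of $x^*$, or of $w^*$, one obtains a vector within $\eps\kappa/4$ of $u=(I-\gamma^4BA)^{-1}v_0$, without knowing $A$ or $B$.
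\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows from $Q\succeq P$ and $\|L\|\le1+\gamma+\eta\le2$.

In $(I-U)^T(I-U)=2I-U-U^T$, the matrix $A$ occurs only in blocks $(1,2)$ and $(2,1)$, and $B$ only in blocks $(3,4)$ and $(4,3)$. In $\Phi$, they occur only in the columns of groups 1 and 3, respectively. This proves (b).

Let $z=(I-\gamma U)^{-1}b$ and $x^*=e+\frac{1-\gamma}2Zz$. We have $Le=e-\frac{1-\gamma}2Zb$, $LZz=Zb$ and $L^Te=e$. Hence $Qx^*=e$. Moreover $y^Tx^*=0$ and $\|z\|\le1/(1-\gamma)$. So $x^*$ is feasible, has the stated bounds and minimizes $f$. This proves (c).

Eliminating $z_2,z_3,z_4$ gives $z_1=v_0+\gamma^4BAz_1$. Thus $u=z_1=(\sqrt\kappa/2)V^Tx^*_{(1)}$, where $x^*_{(1)}$ is the part of $x^*$ in group 1. The first $q$ coordinates of $w^*=\Phi x^*$ are $P^{1/2}x^*$. Either kind of approximation therefore gives $x^*$ with error at most $\eps\sqrt\kappa/2$, and (d) follows.
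\end{proof}

\subsection{The number of loads}

\begin{theorem}\label{main}
Let $k$ be even, let $k$ divide $n$, and let $p\le n$ be a positive multiple of $2k$. Suppose that $\kappa\ge64$, $0<\eps\le\kappa^{-4}$ and
\begin{equation}\label{mem}
S+\frac pk\ln\frac1\eps\le\frac{10^{-4}\,(p/k)^2}{\kappa^{3/2}\ln^2(1/\eps)}.
\end{equation}
Then every algorithm with memory $S$ that is $\eps$-accurate on $\mathcal C(n,p,\kappa)$ makes more than
\[
k\sqrt\kappa\,\ln(1/\eps)/768
\]
loads in the worst case. In particular, if these assumptions hold with $k=2$, more than $\sqrt\kappa\ln(1/\eps)/768$ sweeps are needed.
\end{theorem}

\begin{proof}
Put $m=p/(2k)-1$. Condition \eqref{mem} forces $m\ge1$, so $p/(4k)\le m\le p/(2k)$. Give the odd blocks label $+1$ and the even blocks label $-1$. In each of the $k/2$ consecutive pairs of blocks, place an independent copy of the problem of Section \ref{gadget} with Haar matrices $A$ and $B$. Give each remaining example a feature vector of length $1/2$. Use disjoint feature coordinates for different copies and for each remaining example.

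Concatenate the solutions of the copies, and set $x_i^*=2$ on the remaining examples. This point is feasible. The gradient of $f$ vanishes on the copies and equals $-1/2$ elsewhere, so the point is optimal. Hence the problem lies in $\mathcal C(n,p,\kappa)$.

Suppose that an $\eps$-accurate algorithm makes at most $N\le k\sqrt\kappa\ln(1/\eps)/768$ loads. Some pair of blocks receives at most $2N/k$ loads in expectation. Let $T=\lfloor6N/k\rfloor$. By Markov's inequality, with probability at least $1/3$ the algorithm succeeds and loads this pair at most $T$ times.

Give the two matrices of this pair to Alice and Bob, and treat the other copies as shared randomness. Both players can simulate loads of the other blocks. By Proposition \ref{embed}(b), a load in the chosen pair can be simulated by one player, who then sends the new state. Each such load takes one round, with a dummy message from the other player. We stop after $T$ rounds. By Proposition \ref{embed}(d), this protocol finds $u$ with error at most $\eps\kappa/4$ with probability at least $1/3$.

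Now apply Theorem \ref{comm} with $\beta=\gamma^4$. We have
\[
1-\beta\ge\frac4{\sqrt\kappa},\qquad\beta\ge\frac1{16},\qquad\ln\frac1\beta\le\frac{32}{\sqrt\kappa},\qquad T\le\frac{\sqrt\kappa\ln(1/\eps)}{128}.
\]
Therefore $\delta\ge\eps^{1/4}/(100\kappa)\ge\eps\kappa/4$, where the last step uses $\eps^{-3/4}\ge\kappa^3\ge25\kappa^2$. It follows that $m\log_2(3/\delta)\le(p/k)\ln(1/\eps)$. Also $2T+1\le\sqrt\kappa\ln(1/\eps)$. By \eqref{mem}, the success probability is at most $0.06+1600\cdot10^{-4}<1/3$, a contradiction.
\end{proof}

\begin{remark}\rm
Take $k=2$, $p=n$, $\eps=n^{-3}$ and $\sqrt\kappa=cn^{1/3}/\ln n$ with $c$ small. Then an algorithm with $O(n\ln n)$ bits needs $\Omega(n^{1/3})$ sweeps, although the condition number is below $n^{2/3}$.
\end{remark}

\begin{remark}\rm
Suppose that a method uses at most $\ln^a(n\kappa/\eps)$ sweeps for a fixed $a>0$. Taking $\eps=1/n$ and $\kappa=\ln^{2a}n$ shows that it needs $p^{2-o(1)}$ bits whenever $p\ge n^{\Omega(1)}$. Up to the factor $p^{o(1)}$, this is the size of the reduced Newton matrix in \cite{Niu}.
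\end{remark}

\begin{remark}\rm
By \eqref{split}, the objective of Section \ref{gadget} is a sum of two quadratics of condition number $O(\kappa)$, one known to each player. Its unconstrained minimizer is $x^*$. Hence the bound of $\Omega(\sqrt\kappa\ln(1/\eps))$ rounds for two unrelated quadratics \cite{AS} holds without a span assumption, for messages of $S$ bits under the hypotheses of Theorem \ref{main} with $k=2$ and $p=n=q$.
\end{remark}

\subsection{The matching upper bound}

For completeness, we check that the known rate of the APG method holds in our finite-memory model.

\begin{theorem}\label{upper}
For $\kappa\ge64$ and $0<\eps<1$, a deterministic algorithm with $O(n\ln(n\kappa/\eps))$ bits is $\eps$-accurate on $\mathcal C(n,p,\kappa)$ after $O(\sqrt\kappa\ln(n\kappa/\eps))$ sweeps, or $k$ times as many loads.
\end{theorem}

\begin{proof}
Store the labels in a first sweep. Run the APG method from zero with step $1/4$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Before each projection, round every coordinate to a multiple of $\Delta$. Store the rounded vector, from which the exact projection can be recomputed. Three such vectors suffice, and their entries are $O(\sqrt n)$.

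The rounding is equivalent to a gradient error of norm $O(\Delta\sqrt n)$. For gradient errors of norm at most $\zeta$ and strong convexity modulus $4/\kappa$, Proposition 4 of \cite{SLB} gives
\[
\sqrt{f(x^t)-f(x^*)}=O\Big((1-\kappa^{-1/2})^{t/2}\sqrt{f(0)-f(x^*)}+\kappa\zeta\Big).
\]
Here $f(0)-f(x^*)\le2n$ and $\|x^t-x^*\|^2\le(\kappa/2)(f(x^t)-f(x^*))$. Take $\Delta$ to be a small multiple of $\eps/(\kappa^{3/2}\sqrt n)$.
\end{proof}

Thus, under the assumptions of Theorem \ref{main}, the optimal number of loads is $\Theta(k\sqrt\kappa\ln(1/\eps))$ whenever $\eps\le1/n$ and $S$ exceeds a constant multiple of $n\ln(1/\eps)$.

\section{The RBF kernel and randomly ordered data}\label{ext}

\subsection{The lower bound for the problems with the RBF kernel}

\begin{theorem}\label{rbf}
Under the assumptions of Theorem \ref{main}, consider the problems \eqref{svm} with the kernel $\exp(-\|\xi-\xi'\|^2)$ on $\R^n$, with $C=8n\kappa$, with $p$ unbounded support vectors, and with condition number at most $\kappa$ on $y^\perp$. The lower bound of Theorem \ref{main} holds for algorithms that see only labels and kernel rows and find $x^*$ within distance $\eps C/2$ with probability at least $2/3$.
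\end{theorem}

\begin{proof}
Take $Q$ from the proof of Theorem \ref{main}. Put $Y=\operatorname{diag}(y)$, $G=YQY$, $\alpha=1/(4n\kappa)$ and
\[
d_{ij}=\tfrac12(G_{ii}+G_{jj}-2G_{ij})\in[0,4],\qquad K_{ij}=1-\alpha d_{ij},\qquad D_{ij}=-\ln K_{ij}.
\]
Then $D_{ii}=0$ and $|D_{ij}-\alpha d_{ij}|\le16\alpha^2$. For $w\perp e$,
\[
w^TDw\le-\alpha w^TGw+16n\alpha^2\|w\|^2\le0.
\]
A symmetric matrix with zero diagonal that is negative semidefinite on $e^\perp$ is a matrix of squared Euclidean distances \cite{Sch}. Hence $K$ is an RBF kernel matrix of points in $\R^n$.

If $y^Tx=0$, then $x^TYKYx=\alpha x^TQx$. Since $C=2/\alpha$, the solution of the RBF problem is that of the original problem divided by $\alpha$. Finally, row $i$ of $K$ can be computed from row $i$ of $Q$, because the labels and the diagonal of $Q$ are fixed. The proof of Theorem \ref{main} now applies.
\end{proof}

\subsection{The lower bound for the linear kernel after a random shuffle}

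In Section \ref{low}, the hard problem was chosen to fit the order of the examples. For the linear kernel, the factor $\sqrt\kappa$ does not depend on this choice.

\begin{theorem}\label{shuffle}
There is an absolute constant $c\in(0,1/8]$ with the following property. Fix $a\in(0,1)$, let $n$ be even and sufficiently large, and let $c^{-2}\le\kappa\le n^{a/300}$. Put the examples in a uniformly random order, which is kept for all sweeps. Suppose that an algorithm with $S\le n^{2-a}$ bits reads only their indices, labels and feature vectors. If it is $(1/n)$-accurate on $\mathcal C(n,n,\kappa)$, with the probability taken also over the order, then it makes at least $c\sqrt\kappa$ sweeps in the worst case.
\end{theorem}

\begin{proof}
Suppose that it makes at most $T<c\sqrt\kappa$ sweeps. We cut the stream into many segments and let the disclosed vectors follow a block Gauss--Seidel iteration.

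\emph{Step 1: the problem.} Fix balanced labels and let $E=\{e,y\}^\perp$, with orthogonal projection $\Pi_E$. Let $U$ be a Haar matrix on $E$, extended by zero, and let $b$ be an independent uniform unit vector in $E$. Put $\gamma=1-4/\sqrt\kappa$, $\bar e=e/\sqrt n$, $\eta=4/(\kappa\sqrt n)$ and
\[
P=(I-\Pi_E)+(1-\gamma)^2\Pi_E-\eta(b\bar e^T+\bar eb^T),\qquad
\Phi=\begin{pmatrix}P^{1/2}\\ \sqrt\gamma\,(\Pi_E-U)\end{pmatrix}.
\]
Again $y_i\phi_i$ is the $i$th column of $\Phi$. Let $H=(I-\gamma U)^T(I-\gamma U)$, as an operator on $E$. Then $Q=(H\oplus I)-\eta(b\bar e^T+\bar eb^T)$, so $(4/\kappa)I\preceq P\preceq Q\preceq4I$. The vector
\[
x^*=\frac{e+(4/\kappa)H^{-1}b}{1-\eta^2b^TH^{-1}b}
\]
satisfies $Qx^*=e$ and $y^Tx^*=0$. Since $\|H^{-1}\|\le\kappa/16$, the denominator is $1-O(1/n)$ and $x^*\in(0,2)^n$. So the problem lies in $\mathcal C(n,n,\kappa)$.

Together with $b$, a successful output gives $H^{-1}b$ with error $O(\kappa^{3/2}/n)$. In one further sweep, with $O(n\ln n)$ extra bits, we multiply by $I-\gamma U^T$. This gives $\tilde u\in E$ within $O(\kappa^{3/2}/n)$ of $u=(I-\gamma U)^{-1}b$.

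\emph{Step 2: the players.} Cut the order into $k=\lfloor n^{a/100}\rfloor$ nearly equal segments. For large $n$ we have $\kappa\le\sqrt k$ and $T+1\le2c\sqrt\kappa\le k^{1/4}$. For $1\le j\le k$, choose a subspace $E_j\subset E$ of dimension $m=\lfloor n/k\rfloor-2$ supported on segment $j$. The orthogonal complement $E_0$ of their sum in $E$ has dimension at most $3k$. Let $\Pi_j$ project onto $E_j$, and write $v_j=\Pi_jv$ in the rest of this proof.

Generate $U$ as $R(I\oplus O_1\oplus\dots\oplus O_k)$, where $R$ and the $O_j$ are independent Haar matrices on $E$ and on the $E_j$. Then $U$ is Haar and independent of the order, as required. Make $R$, $b$ and the order public, and give $O_j$ to player $j$. The feature vectors in segment $j$ depend on no other private matrix. The players can therefore simulate the $T+1$ sweeps with at most $k^2$ messages.

With probability $1-o(1)$,
\begin{equation}\label{good}
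\|\Pi_0b\|\le k^{-40},\qquad\|\Pi_iR\Pi_j\|^2\le160/k\quad(1\le i,j\le k).
\end{equation}
The first bound is Markov's inequality. For the second, Proposition \ref{mgf} gives $\Pr(\langle s,Rs'\rangle>t)\le\exp(-(n-2)t^2/8)$ for fixed unit vectors $s,s'$. Apply this with $t^2=40/k$ to $1/4$-nets of size $9^m$ in the unit spheres of $E_i$ and $E_j$. The norm is at most twice the maximum over the nets. From now on, fix the order, the random bits, and $R,b$ satisfying \eqref{good}.

\emph{Step 3: the disclosed vectors.} The players maintain public vectors $z$ and $v$, starting from $z=0$ and $v=b-\Pi_0b$. When player $j$ is about to speak, put $\omega=O_jv_j$, and let $\Sigma$ be its second moment matrix given the earlier messages. Let $\xi$ be the projection of $\omega$ onto the eigenspaces of $\Sigma$ with eigenvalues at most $2\lambda\|v_j\|^2$. Player $j$ appends a vector $\tilde\xi\in E_j$, obtained by rounding $\xi$ towards zero with error at most $1/n$. Everyone then updates
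\[
z\leftarrow z+v_j,\qquad v\leftarrow v-v_j+\gamma\sum_{i\notin\{0,j\}}\Pi_iR\tilde\xi.
\]
If $\|v\|$ exceeds $2$, it is reset to zero. Thus the conditional second moment of $\xi$ is always at most $8\lambda I$. Each message has $O(n^{2-a})$ bits, so Proposition \ref{rect} gives $\lambda\,\E\tr\Lambda_j=O(k^4n^{-a})=O(k^{-96})$. Also $\lambda=O(k^{-99})$.

We claim that at every time and for every $j$,
\begin{equation}\label{small}
\E\,v_j^T\Lambda_jv_j=O(k^{-94}).
\end{equation}
Before $j$ first speaks, $\Lambda_j=0$. Later, $v_j$ is zero or a sum of fewer than $k$ terms $\gamma\Pi_jR\tilde\xi$ created since $j$ last spoke. The matrix $\Lambda_j$ was determined before each of them was created. So each satisfies $\E\|\Lambda_j^{1/2}\Pi_jR\xi\|^2\le8\lambda\,\E\tr\Lambda_j$. The triangle inequality in $L^2$, with the rounding errors included, proves \eqref{small}.

Given the earlier messages, $\|\omega-\xi\|^2$ has mean at most $2\tr(\Sigma-\lambda\|v_j\|^2I)_+\le2v_j^T\Lambda_jv_j$. Together with the second moment bound on $\xi$, this shows that each of
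\[
\|\omega-\tilde\xi\|,\qquad\|\Pi_0R\tilde\xi\|,\qquad|\langle v_i,R\tilde\xi\rangle|\quad(1\le i\le k)
\]
has second moment $O(k^{-94})$. Here $v_i$ is taken before the update. There are $O(k^3)$ such quantities in all. With probability $1-o(1)$ they are all at most $k^{-40}$. Call this event $\mathcal G$.

\emph{Step 4: the residual stays large on $\mathcal G$.} Since $\|\omega\|=\|v_j\|$, an update by player $j$ gives
\begin{align*}
\|v_i^{\rm new}\|^2&=\|v_i\|^2+\gamma^2\|\Pi_iR\omega\|^2+O(k^{-40})\qquad(i\ne0,j),\\
\|v^{\rm new}\|^2&=\|v\|^2-(1-\gamma^2)\|v_j\|^2-\gamma^2\|\Pi_jR\omega\|^2+O(k^{-39}).
\end{align*}
Hence $\|v\|^2\le1+o(1)$ throughout, and no reset occurs. Within a sweep, let $\sigma_j$ be the sum of $\|\omega\|^2$ over the first $j$ updates. The first identity and \eqref{good} give
\[
\sigma_j\le(1+160/k)\sigma_{j-1}+\|v_j^{\rm start}\|^2+O(k^{-39}),
\]
where $v^{\rm start}$ is the value at the start of the sweep. So $\sigma_k\le c_1:=2\exp(160)$. By the second identity, the final vector satisfies
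\[
\|v\|^2\ge1-(T+1)c_1\big(8/\sqrt\kappa+160/k\big)-o(1)\ge1/4,
\]
provided that $c\le1/(32c_1)$.

Let $d=b-(I-\gamma U)z-v$. Initially $d=\Pi_0b$. Each update adds $\gamma\Pi_jR\omega$ and a vector of norm $O(k^{-40})$. Within a sweep the terms $\Pi_jR\omega$ are orthogonal, and their squared norms sum to at most $160c_1/k$. Hence at the end $\|d\|=O((T+1)/\sqrt k)=O(k^{-1/4})$.

\emph{Step 5: the contradiction.} Put $\tau=\sqrt{1-\gamma^2}\ge k^{-1/8}$ and $h=\tilde u-z-v$. The vector $h$ is determined by the transcript, and
\[
(I-\gamma U)h=\gamma Uv+d+(I-\gamma U)(\tilde u-u).
\]
If $\mathcal G$ holds and the algorithm succeeds, the first term has norm at least $1/4$ and the others have norm $o(\tau)$. Proposition \ref{angle} then gives $\langle\hat h,Uv\rangle\ge\tau/5$.

However, $Uv=\sum_jRO_jv_j$. By \eqref{dual}, Proposition \ref{key} and \eqref{small},
\[
\E\langle\hat h,RO_jv_j\rangle^2\le4\lambda+\E\,v_j^T\Lambda_jv_j=O(k^{-94}).
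\]
Thus $\E\langle\hat h,Uv\rangle^2=O(k^{-92})=o(\tau^2)$. By Markov's inequality the algorithm succeeds with probability $o(1)$, a contradiction.
\end{proof}

\section{Conclusion}\label{con}

For $\kappa\ge64$ and $\eps\le\min\{\kappa^{-4},1/n\}$, we have determined the worst-case number of sweeps needed to train an SVM, up to a constant factor, for memory between the orders $n\ln(1/\eps)$ and $p^2/(\kappa^{3/2}\ln^2(1/\eps))$. In this range, no cache or preconditioner improves the order of the APG bound. We do not know whether the factor $\kappa^{3/2}\ln^2(1/\eps)$ in the threshold is necessary. We also have no comparable bound for algorithms that select single rows adaptively or reshuffle before every sweep.

\end{document}
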